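\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\polylog}{\operatorname{polylog}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{The quantum and quantum-inspired complexity\\ of solving linear inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the query complexity of solving a feasible system of linear inequalities $Ax\ge b$ stored in QRAM. Let $x_*$ be the feasible point of least norm, and let $\kappa_F=H\|A\|_F$, where $H$ is the Hoffman constant of the pair $(A,b)$. We give a quantum Kaczmarz algorithm that returns a classical description of a vector within $\epsilon\|x_*\|$ of the feasible set. It makes $\widetilde O(\kappa_F^3/\epsilon)$ queries, whatever the dimension. For $1/\kappa_F\le\epsilon\le1/10$ we prove that this is optimal in the worst case up to logarithmic factors, even if only one entry is wanted. At constant accuracy, even preparing a solution as a quantum state takes $\widetilde\Omega(\kappa_F^3)$ queries. The hard systems are dense and have polylogarithmic condition number. We also give a classical algorithm of cost $\widetilde O(\kappa_F^4/\epsilon^2)$, given sampling and query access to rows and columns. Hence, for sampling from a solution at small constant accuracy, the quantum speedup has exponent $4/3$ for inequalities, whereas it is known to be quartic for equations.
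\end{abstract}

\section{Introduction}

Quantum linear solvers \cite{HHL} are fast because they return the solution as a quantum state and never write it down. If $A$ is stored in QRAM, the state $\ket{A^+b}$ of a consistent system can be prepared with $\widetilde O(\kappa_F)$ queries, where $\kappa_F=\|A\|_F\|A^+\|$ \cite{CGJ}. Following Tang \cite{Tang}, quantum-inspired classical algorithms were found whose cost is also independent of the dimension \cite{GST,BT}. Shao and Montanaro \cite{SM} asked how large the remaining separation can be. They proposed a solver of cost $\widetilde O(\kappa_F^4\kappa^2/\epsilon^2)$, where $\kappa$ is the condition number, based on the randomized Kaczmarz method \cite{SV}; see Chen et al.\ \cite{Chen} for a revised algorithm and analysis. Chakrabarti, Herman, Kim and Ozgul \cite{CHKO} recently showed that the fourth power is necessary. For linear equations, the speedup is therefore quartic.

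The Kaczmarz method also does something that has had no quantum counterpart. It projects onto a half-space as easily as onto a hyperplane, and so it solves systems of inequalities $Ax\ge b$, the feasibility problem of linear programming. Leventhal and Lewis \cite{LL} showed that its convergence rate is unchanged once $\|A^+\|$ is replaced by Hoffman's constant \cite{Hoffman}. This suggests asking whether the quartic speedup extends to inequalities. In particular, can a feasible point of a well-conditioned system be prepared as a state much faster than it can be written down?

Earlier work does not appear to decide this. Quantum Kaczmarz algorithms \cite{SX,NDP} treat equations. Quantum interior point methods \cite{KP,AG} and algorithms for margin problems \cite{LCW} have costs that grow polynomially with the dimension. Lower bounds for linear programming \cite{AGGW,AG} concern optimal values and do not impose a polylogarithmic condition number. The lower bound of Childs \cite{Childs} for convex optimization concerns classical output and a polynomially large condition number.

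In this paper we show that in the worst case the answer is no, and we find the optimal exponents.

\subsection{Main results}

Let $A\in\R^{m\times n}$ and $b\in\R^m$. Let $P$ be the set of vectors $x$ in the row space of $A$ with $Ax\ge b$. We assume throughout that $P$ is nonempty and that its point of least norm, $x_*$, is nonzero. The \emph{Hoffman constant} $H=H(A,b)$ is the least number such that
\begin{equation}\label{eq:hoffman}
\dist(x,P)\le H\,\|(b-Ax)_+\|\qquad\text{for all $x$ in the row space of $A$.}
\end{equation}
Put $\kappa_F=H\|A\|_F$ and $\kappa=H\|A\|$. Algorithms are given an upper bound $K\ge2$ on $\kappa_F$, and costs stated in terms of $\kappa_F$ refer to this bound.

An \emph{$\epsilon$-solution} is a vector $x$ with $\dist(x,P)\le\epsilon\|x_*\|$. An \emph{$\epsilon$-sampler} outputs one index, whose law is within total variation distance $\epsilon$ of a mixture of the distributions $\mathcal D_x(j)=x_j^2/\|x\|^2$ over $\epsilon$-solutions $x$. Measuring a solution state gives a sampler. If a consistent system $Ax=b$ is written as pairs of inequalities, then $P=\{A^+b\}$ and $H=\|A^+\|$, and we recover the problem of \cite{SM}.

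\begin{table}[h]
\centering\renewcommand\arraystretch{1.3}
\begin{tabular}{|c|c|c|c|c|}\hline
System & Algorithm & Output & Queries & Reference\\\hline
$Ax=b$ & quantum & one sample & $\widetilde\Theta(\kappa_F)$ & \cite{CGJ,CHKO}\\
$Ax=b$ & classical & one sample & $\widetilde\Theta(\kappa_F^4)$ & \cite{SM,Chen,CHKO}\\\hline
$Ax\ge b$ & quantum & one sample & $\widetilde\Theta(\kappa_F^3)$ & Theorems \ref{thm:quantum}, \ref{thm:lower}\\
$Ax\ge b$ & quantum & one entry & $\widetilde\Theta(\kappa_F^3/\epsilon)$ & Theorems \ref{thm:quantum}, \ref{thm:lower}\\
$Ax\ge b$ & classical & one sample & $\widetilde\Theta(\kappa_F^4)$ & Theorem \ref{thm:classical}, \cite{CHKO}\\\hline
\end{tabular}
\caption{Worst-case query complexities. Samples are taken at accuracy $\epsilon=1/25$, and entries at accuracy $1/\kappa_F\le\epsilon\le1/10$. The first two rows are quoted for bounded $\kappa$.}
\label{tab:main}
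\end{table}

Table \ref{tab:main} lists the results. We add four comments.
\begin{itemize}
\item The quantum algorithm returns more than the table asks for. With $\widetilde O(\kappa_F^3/\epsilon)$ queries it writes an $\epsilon$-solution as an explicit combination of $\widetilde O(\kappa_F^2)$ rows of $A$. The classical algorithm does the same with $\widetilde O(\kappa_F^4/\epsilon^2)$ queries. Neither bound contains a further factor of $\kappa$.
\item The lower bounds hold with $\kappa$ polylogarithmic in $\kappa_F$, and the algorithm may choose which feasible point to approximate. So in the worst case one sample costs as much as a full classical description.
\item We also construct a single known matrix $A$ for which sampling takes $(m+n)/\polylog(m+n)$ quantum queries to $b$, again with $\kappa$ polylogarithmic. Up to logarithmic factors this is the cost of reading $b$. It rules out an analogue of the algorithm of \cite{HHL} for general block-encoded inequalities.
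\item The classical lower bound is that of \cite{CHKO}, since equations are a special case.
\end{itemize}

\subsection{Summary of the techniques}

The Kaczmarz method takes $T\approx\kappa_F^2$ steps, and each step needs one inner product to accuracy about $\epsilon\|x_*\|/\sqrt T$. Estimating these one by one costs $T^2/\epsilon$ quantum queries. The steps are sequential, but the rows can be drawn in advance. We therefore group the inner products into dyadic blocks, as in online multiplication \cite{FS}. Each block is estimated at once by Jordan's gradient algorithm \cite{Jordan,GAW}, in the manner of multivariate mean estimation and tomography \cite{CHJ,ACGN}. Some care is needed so that the errors carry no information about future rows.

For the lower bound we hide a bit in a string of length $\widetilde O(N)$, so that any $N/\polylog N$ positions reveal nothing about it. This is bounded indistinguishability in the sense of \cite{BIVW}. The encoding alternates random linear maps with random integer shifts, which we analyse by Poisson summation, as is done for lattice smoothing \cite{MR}. Each round raises the number of positions needed from $d$ to about $\sqrt{Nd}$. The plan of iterating such a step is borrowed from Bun and Thaler \cite{BunThaler}.

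We then recover the bit by linear inequalities. Since there are about $\log\log N$ rounds, each may lose only a constant factor in size and in conditioning. With constant parameters, a fraction of the coordinates is corrupted in every round. We remove the effect of these by $\ell_1$ decoding, following Cand\`es and Tao \cite{CT}.

\medskip\noindent{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $t_+=\max\{t,0\}$, and $\one$ for the all-ones vector. Scalar functions and inequalities apply to vectors entrywise. The state $\ket v$ has amplitudes $v/\|v\|$, and $\log$ is to base 2. A tilde hides powers of the logarithms of the parameters shown.

\section{Randomized Kaczmarz algorithm for inequalities}

Draw $i_0,\dots,i_{T-1}$ independently with $\Pr[i_t=i]=\|A_{i*}\|^2/\|A\|_F^2$. Let $a_t=A_{i_t*}/\|A_{i_t*}\|$ and $\tilde b_t=b_{i_t}/\|A_{i_t*}\|$. Suppose that at step $t$ we know $\ip{a_t}{x_t}$ up to an error $\mu_t$. Starting from $x_0=0$, the iteration is
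\begin{equation}\label{eq:iter}
r_t=\tilde b_t-\ip{a_t}{x_t},\qquad y_t=(r_t-\mu_t)_+,\qquad x_{t+1}=x_t+y_ta_t .
\end{equation}
When $\mu_t=0$ this is the method of \cite{LL}. The list $(i_t,y_t)_{t<T}$ is our \emph{description} of $x_T$. For an interval $I$ of steps, put $x_I=\sum_{t\in I}y_ta_t$. Finally, put
\[
W=\|x_*\|^2+\sum_{t<T}\mu_t^2 .
\]

\begin{prop}\label{prop:kaczmarz}
For any errors, $\|y\|\le2\sqrt W$ and $\|x_I\|\le2\sqrt W$ for every interval $I$.

Now let $0<\epsilon\le1/2$, $\epsilon_0=\epsilon/100$ and $T\ge2K^2\ln(1/\epsilon_0)$. Suppose that $i_t$ is independent of $x_t$ for each $t$, and that
\begin{equation}\label{eq:noise}
\E\sum_{t<T}\mu_t^2\le\epsilon_0^2\,\E W<\infty .
\end{equation}
Then, with probability at least $0.999$, $x_T$ is an $\epsilon$-solution and $\|y\|\le6\|x_T\|$.
\end{prop}

\begin{proof}
Every $x\in P$ satisfies $\ip{a_t}{x_t-x}\le-r_t$. Hence
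\begin{equation}\label{eq:step}
\|x_{t+1}-x\|^2-\|x_t-x\|^2\le y_t^2-2y_tr_t\le\mu_t^2-(r_t)_+^2 .
\end{equation}
For the second inequality, the middle term equals $\mu_t^2-r_t^2$ if $y_t>0$, while $(r_t)_+\le|\mu_t|$ if $y_t=0$. Summing with $x=x_*$ gives $\|x_t-x_*\|^2+\sum_{s<t}(r_s)_+^2\le W$. The first claim follows, because $x_I$ is a difference of two iterates and $y_t\le(r_t)_++|\mu_t|$.

By independence and \eqref{eq:hoffman},
\[
\E[(r_t)_+^2\mid x_t]=\frac{\|(b-Ax_t)_+\|^2}{\|A\|_F^2}\ge\frac{\dist(x_t,P)^2}{K^2}.
\]
Taking $x$ in \eqref{eq:step} to be the point of $P$ nearest to $x_t$, we obtain
\[
\E\dist(x_{t+1},P)^2\le(1-K^{-2})\,\E\dist(x_t,P)^2+\E\mu_t^2 .
\]
Condition \eqref{eq:noise} implies $\E\sum_t\mu_t^2\le2\epsilon_0^2\|x_*\|^2$, so $\E\dist(x_T,P)^2\le3\epsilon_0^2\|x_*\|^2$. By Markov's inequality, with probability at least $0.999$ the vector $x_T$ is an $\epsilon$-solution and $W\le2\|x_*\|^2$. In that event $\|y\|\le3\|x_*\|$ and $\|x_T\|\ge\|x_*\|/2$.
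\end{proof}

\section{Preliminaries of quantum and quantum-inspired algorithms}

\begin{defn}[Access model]
A classical query returns an entry of $A$ or $b$, or it returns $\|v\|$ or a sample from $\mathcal D_v$. Here $v$ may be $b$, a row or column of $A$, or the vector of row norms or of column norms. A quantum query returns entries or norms in superposition, or prepares $\ket v$, with the row or column index in superposition. Controlled and inverse calls are allowed.
\end{defn}

The usual QRAM data structure provides these operations, by storing the signs of the entries and partial sums of their squares. Our quantum algorithm does not use the columns. We count queries and assume exact arithmetic.

A unitary $U$ \emph{encodes} a vector $v$ if $(\bra0\otimes I)U\ket0\ket0=v$. In the next lemma, calls to $U$ may be controlled or inverted, and the circuits do not otherwise depend on $U$.

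\begin{lem}[\cite{BHMT}; Theorem 30 and Corollary 62 of \cite{GSLW}]\label{lem:tools}
Let $0<\delta,\zeta<1/2$.
\begin{enumerate}
\item[(a)] If $U$ encodes $v$, then $O(\delta^{-1}\log(1/\zeta))$ calls estimate $\|v\|$ to additive error $\delta$, except with probability $\zeta$. If $v\ne0$, an expected $O(1/\|v\|)$ calls prepare $\ket v$.
\item[(b)] For $\lambda>0$ there is a circuit with $O((1+\lambda)\log((2+\lambda)/\zeta))$ calls that encodes $\lambda v$ up to error $\zeta$, whenever $U$ encodes $v$ and $\lambda\|v\|\le1/2$.
\item[(c)] For $s\ge1$ there is a circuit with $O(s+\log(1/\zeta))$ calls whose top left entry is within $\zeta$ of $e^{isf}$, whenever $\bra0U\ket0$ is within $\zeta/(2s)$ of $f\in[-1,1]$.
\end{enumerate}
\end{lem}

Let $\mathrm Q$ denote bounded-error quantum query complexity.

\begin{lem}\label{lem:query}
\begin{enumerate}
\item[(a)] {\rm\cite{BBCMW}} The acceptance probability of a $q$-query quantum algorithm is a polynomial of degree at most $2q$ in the input bits.
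\item[(b)] {\rm\cite{HLS,LMRSS,Kimmel}} For partial Boolean functions, $\mathrm Q(F\circ F')=\Omega(\mathrm Q(F)\,\mathrm Q(F'))$.
\item[(c)] {\rm\cite{NW}} Let $S$ and $\Delta$ be even, with $2\le\Delta\le\sqrt S$. Deciding whether a string in $\{\pm1\}^S$ has sum $\Delta$ or $-\Delta$ takes $\Omega(S/\Delta)$ quantum queries.
\end{enumerate}
\end{lem}

\section{The algorithms for solving linear inequalities}

Both algorithms follow the same schedule. Let $T$ be the least power of two allowed by Proposition \ref{prop:kaczmarz}, and draw all $T$ rows at the start. Split each dyadic subinterval of $\{0,\dots,T-1\}$ of length at least two into its left half $I$ and right half $I'$. As soon as the steps in $I$ are complete, estimate $\ip{a_t}{x_I}$ for all $t\in I'$.

For each $t$, the set $\{0,\dots,t-1\}$ is the disjoint union of the at most $\log T$ intervals $I$ with $t\in I'$. The sum of the corresponding estimates is the estimate of $\ip{a_t}{x_t}$ used in \eqref{eq:iter}.

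\subsection{The quantum algorithm}

\begin{lem}\label{lem:batch}
Let $a_1,\dots,a_B,a'_1,\dots,a'_B$ be normalized rows of $A$ with known indices. Let $y\in\R^B$ be known, let $x=\sum_ry_ra_r$, and let $0<\eta,\zeta<1/2$. There is a quantum algorithm with $(B/\eta)\polylog(B/(\eta\zeta))$ queries whose output is within total variation distance $\zeta$ of a random vector $\hat p\in\R^B$ such that
\begin{enumerate}
\item[(i)] $|\hat p_t-\ip{a'_t}x|\le\eta\max\{\|x\|,\|y\|\}$ for all $t$, with certainty;
\item[(ii)] $\hat p_t$ is a function only of $a'_t$, of $(y_r,a_r)_{r\le B}$, and of a random seed independent of the input.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $y\ne0$. Put $\nu_0=\max\{\|x\|,\|y\|\}$ and $\eta'=\eta/12$. A linear combination of the row preparations encodes $x/\|y\|_1$ with $O(1)$ queries, and $\|y\|_1\le\sqrt B\|y\|$. By Lemma \ref{lem:tools}(a), $O(\sqrt B\log(1/\zeta))$ queries give a nonnegative estimate of $\|x\|$ with error at most $\|y\|/4$, except with probability $\zeta/3$. Adding $\|y\|$ to it gives a number $\nu$ with $\nu_0\le\nu\le3\nu_0$.

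Let $q$ be the least power of two with $q\ge16/\eta'$, and let $\mathcal G=\{(k+\frac12)/q-\frac12:0\le k<q\}$. For $g\in\mathcal G^B$ put $h(g)=\sum_tg_ta'_t$. Controlled on a register holding $g$, we can encode $h(g)/B$ with $O(1)$ queries.

For uniform $g$ we have $\E\|h(g)\|\le\sqrt B/2$, and changing one $g_t$ changes $\|h(g)\|$ by at most 1. By the bounded differences inequality, $\|h(g)\|\le\ell\sqrt B$ for all but a fraction $\zeta'$ of the $g$, where $\ell=O(\sqrt{\log(1/\zeta')})$. Call these $g$ good. We take $\zeta'$, and the errors in Lemma \ref{lem:tools}(b,c), to be sufficiently high constant powers of $\eta\zeta/B$.

By Lemma \ref{lem:tools}(b) we can encode $x/(2\nu)$, and for good $g$ also $h(g)/(2\ell\sqrt B)$. Both amplification factors are $O(\sqrt B)$. Apply the first circuit and then the inverse of the second, with separate ancillas. The top left entry of the result approximates
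\[
f(g)=\frac{\ip{h(g)}x}{4\ell\nu\sqrt B}.
\]
Apply Lemma \ref{lem:tools}(c) with $s=8\pi\ell\sqrt B/\eta'$, and run the resulting circuit on the uniform superposition over $g$. Up to logarithmic factors this takes $s\sqrt B=O(\ell B/\eta)$ queries. The circuit is controlled on $g$, so the bad $g$ contribute an error of only $O(\sqrt{\zeta'})$. We obtain, to inverse polynomial accuracy, the product state
\begin{equation}\label{eq:product}
\bigotimes_{t=1}^B\frac1{\sqrt q}\sum_{g_t\in\mathcal G}e^{2\pi ig_t\phi_t}\ket{g_t},\qquad
\phi_t=\frac{\ip{a'_t}x}{\eta'\nu},\qquad|\phi_t|\le\frac q{16}.
\end{equation}
As in phase estimation, measuring factor $t$ in the Fourier basis gives an integer within 4 of $\phi_t$ with probability at least $3/4$. Repeat $O(\log(B/\zeta))$ times, and output $\eta'\nu$ times the median in each coordinate. For the exact state \eqref{eq:product}, all errors are at most $4\eta'\nu\le\eta\nu_0$, except with probability $\zeta/3$.

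Define $\hat p$ by the same procedure with three changes. Replace an inaccurate $\nu$ by $\nu_0$, use the exact state \eqref{eq:product}, and replace each inaccurate output by $\ip{a'_t}x$. Each change costs at most $\zeta/3$ in total variation, and (i) now holds. Property (ii) holds because the law of $\nu$ does not involve the $a'_t$, and \eqref{eq:product} is a product state.
\end{proof}

\begin{thm}\label{thm:quantum}
Let $Ax\ge b$ be feasible with $\kappa_F\le K$, and let $0<\epsilon\le1/2$. There is a quantum algorithm with $\widetilde O(K^3/\epsilon)$ queries that, with probability at least $0.99$, returns a description of an $\epsilon$-solution $x$ by $T=O(K^2\log(1/\epsilon))$ rows. From this description, an entry of $x$ costs $O(T)$ queries and a copy of $\ket x$ costs an expected $O(\sqrt T)$ queries.
\end{thm}

\begin{proof}
Use Lemma \ref{lem:batch} for each pair $(I,I')$, with $\eta=\epsilon_0/(2\sqrt T\log T)$ and $\zeta=1/(200T)$. The lengths of the intervals $I$ sum to $\frac12T\log T$. So the number of queries is $\widetilde O(T/\eta)=\widetilde O(K^3/\epsilon)$.

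There are fewer than $T$ calls. At a cost of $0.005$ in probability, we may assume that each returns the vector $\hat p$ of the lemma, with a fresh seed. By (ii) and induction, $y_t$ is a function of $i_0,\dots,i_t$ and the seeds. Hence $i_t$ is independent of $x_t$. By (i) and the first claim of Proposition \ref{prop:kaczmarz}, $|\mu_t|\le2\eta\sqrt W\log T$. Thus $\sum_t\mu_t^2\le\epsilon_0^2W$, which bounds $W$ and gives \eqref{eq:noise}. Proposition \ref{prop:kaczmarz} now proves correctness.

An entry of $x_T$ is a sum of $T$ terms. To prepare the state, encode $x_T/\|y\|_1$, whose norm is at least $1/(6\sqrt T)$, and use Lemma \ref{lem:tools}(a).
\end{proof}

\subsection{The quantum-inspired algorithm}

We use the column sampling estimator of \cite{SM}. As in \cite{Chen}, the sampled columns are shared between rows.

\begin{thm}\label{thm:classical}
Under the assumptions of Theorem \ref{thm:quantum}, a classical algorithm with $\widetilde O(K^4/\epsilon^2)$ queries returns such a description with probability at least $0.99$. From it, a sample from $\mathcal D_x$ costs an expected $O(T^2)$ queries.
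\end{thm}

\begin{proof}
Let $p_j=\|A_{*j}\|^2/\|A\|_F^2$ and $c=\lceil4T\log^2T/\epsilon_0^2\rceil$. For each pair $(I,I')$, draw $c$ independent columns from $p$ and compute $x_I$ on them. For $t\in I'$, estimate $\ip{a_t}{x_I}$ by the average of $a_{t,j}x_{I,j}/p_j$ over these columns. The total cost is $O(cT\log T)$.

The estimate is unbiased. The row $a_t$ is independent of $x_I$ and of the sampled columns, and $\E a_{t,j}^2=p_j$. So the mean squared error is at most
\[
\frac1c\,\E\sum_{j:\,p_j>0}\frac{a_{t,j}^2x_{I,j}^2}{p_j}=\frac{\E\|x_I\|^2}c\le\frac{4\,\E W}c .
\]
Hence $\E\mu_t^2\le4\log^2T\cdot\E W/c$. The process has finitely many outcomes, so $\E W<\infty$ and \eqref{eq:noise} holds. Clearly $i_t$ is independent of $x_t$, so Proposition \ref{prop:kaczmarz} applies.

To sample from $x=x_T$ we use rejection, as in \cite{Tang}. Choose $t$ with probability proportional to $y_t^2$, draw $j$ from $\mathcal D_{a_t}$, and accept with probability $x_j^2/(T\sum_sy_s^2a_{s,j}^2)$. A trial costs $O(T)$ queries and succeeds with probability $\|x\|^2/(T\|y\|^2)\ge1/(36T)$.
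\end{proof}

By \cite[Theorem 1.2]{CHKO}, classical sampling from $\mathcal D_{A^{-1}b}$ within total variation distance $1/12$ takes $\Omega(\kappa_F^4/\log\kappa_F)$ queries, for a family of invertible matrices of bounded condition number. A $1/25$-sampler has error at most $2/25<1/12$ on such a system. This gives the last row of Table \ref{tab:main}.

\section{The lower bound}

\begin{thm}\label{thm:lower}
There is an absolute constant $c$ such that the following holds for all sufficiently large $K$. In each part, there is a family of systems with at most $K^2$ rows and columns, a nonempty bounded feasible set, $\kappa_F\le K$ and $\kappa\le\log^cK$, on which the stated bound holds.
\begin{enumerate}
\item[(a)] Let $0<\epsilon\le1/10$. A quantum algorithm that outputs, with probability at least $3/4$, the first entry of some $\epsilon$-solution needs $\min\{K^3/\epsilon,K^4\}/\log^cK$ queries.
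\item[(b)] A quantum $1/10$-sampler needs $K^3/\log^cK$ queries.
\item[(c)] All systems in the family have the same matrix, and a quantum $1/10$-sampler needs $K^2/\log^cK$ queries to $b$.
\end{enumerate}
\end{thm}

In this section $N$ is a large power of four, $L=\lceil\log\log N\rceil+1$ and $N_\ell=16^\ell N$. All implied constants and exponents are absolute. Note that $C^L=\polylog N$ for each constant $C$.

\subsection{Hiding a bit}

The encoding has two ingredients. The first is a standard fact about random matrices, proved in Appendix \ref{app:random}.

\begin{lem}\label{lem:matrix}
There is a constant $C_0\ge1$ such that for all large $k$ some $R\in\R^{16k\times k}$ satisfies:
\begin{enumerate}
\item[(i)] $\|R\|\le6$;
\item[(ii)] for every $r\ge1$, each submatrix with at most $r$ rows and $r$ columns has squared norm at most $C_0r\log k/k$;
\item[(iii)] $\|e+Rh\|_1\ge\|e\|_1+2\|h\|_1$ for all $h$ and all $e$ with at most $k/36$ nonzero entries.
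\end{enumerate}
\end{lem}

Fix such matrices $R_\ell\in\R^{N_\ell\times N_{\ell-1}}$ for $1\le\ell\le L$.

The second ingredient is a random integer shift. Let $w$ be the probability density proportional to $(\sin(\pi t/6)/t)^6$, and write $\chi(t)=e^{2\pi it}$. The transform $\hat w(\omega)=\int w(t)\chi(-\omega t)\,dt$ is a multiple of the sixfold convolution of the indicator of $[-\frac1{12},\frac1{12}]$. It therefore vanishes for $|\omega|\ge\frac12$. Let $[\omega]$ be an integer nearest to $\omega$, so that $|[\omega]|\le2|\omega|$. Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_{u\in\theta+\Z}w(u)\chi(\omega u)=\sum_{k\in\Z}\hat w(k-\omega)\chi(k\theta)=\hat w([\omega]-\omega)\,\chi([\omega]\theta).
\end{equation}
Taking $\omega=0$ shows that the weights $w(u)$ on $\theta+\Z$ sum to one. A \emph{lift} of $\theta$ is a sample from these weights, and a vector is lifted independently in each coordinate.

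Since $w(t)=O((1+|t|)^{-6})$, the fourth moment of a lift is bounded uniformly in $\theta$. By Chebyshev's inequality there is a constant $C_1\ge1$ such that a lift $u$ of any vector in $\R^k$ has $\|u\|^2\le C_1k$ with probability $1-O(1/k)$.

Let $G=\lceil150\sqrt{C_1}\rceil$, and let $\gamma$ be the largest power of $1/2$ that is at most $(96G^2)^{-L}/300$. Put $J=\gamma^{-4}$ and $M=\gamma^{-6}$. Then $1/\gamma$, $J$ and $M$ are $\polylog N$.

\begin{defn}[Encoding]
Given $\sigma\in\{\pm1\}$, let $u_0=\sigma\one\in\R^N$. For $\ell=1,\dots,L$, let
\[
\theta_\ell=R_\ell u_{\ell-1}/G,\qquad u_\ell=\text{a lift of }\theta_\ell .
\]
For each coordinate $j$ of $u_L$, draw $M$ independent signs with mean $\sin(\gamma u_{L,j})$. Carry out this whole process in $J$ independent runs with the same $\sigma$. The encoding $z\in\{\pm1\}^S$ consists of all $S=JMN_L$ signs.
\end{defn}

\begin{prop}\label{prop:hide}
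Let $D=N/(C_0\log N)$. Every polynomial in $z$ of degree at most $D/(2M)$ has the same expectation for $\sigma=1$ and $\sigma=-1$.
\end{prop}

\begin{proof}
It suffices to treat a multilinear monomial in the signs of one run. Suppose it contains $k_j\le M$ signs belonging to coordinate $j$. Its expectation given $u_L$ is $\prod_j\sin(\gamma u_{L,j})^{k_j}$. This is a fixed linear combination of functions $\chi(\ip\omega{u_L})$ with $|\omega_j|\le k_j/2$. Fix such an $\omega$, and define integer vectors
\[
\xi_L=[\omega],\qquad\xi_{\ell-1}=[R_\ell^{\mathsf T}\xi_\ell/G]\quad(2\le\ell\le L).
\]
Applying \eqref{eq:poisson} to each lift in turn gives
\[
\E\chi(\ip\omega{u_L})=c_\omega\,\chi(\ip{\xi_1}{\theta_1}),
\]
where $c_\omega$ does not depend on $\sigma$. We show that $\xi_1=0$.

Let $r=\|\xi_\ell\|^2$. Entrywise we have $|\xi_{\ell-1}|\le(2/G)|R_\ell^{\mathsf T}\xi_\ell|$, so Lemma \ref{lem:matrix}(i) gives $\|\xi_{\ell-1}\|^2\le r$. Both vectors are integral, so each has at most $r$ nonzero entries. Restricting $R_\ell$ to their supports and using Lemma \ref{lem:matrix}(ii), we get $\|\xi_{\ell-1}\|^2\le r^2/D$. That is,
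\[
\frac{\|\xi_{\ell-1}\|^2}D\le\left(\frac{\|\xi_\ell\|^2}D\right)^2 .
\]
Initially $\|\xi_L\|^2\le\sum_jk_j^2\le M\sum_jk_j\le D/2$. Hence $\|\xi_1\|^2\le D\,2^{-2^{L-1}}\le D/N<1$.
\end{proof}

\subsection{Recovering the bit by linear inequalities}

A lift can be undone by the truncated triangle wave
\[
\tau(t)=\sum_{k=-G}^G\Big(\big|t-(k-\tfrac14)\big|-\big|t-(k+\tfrac14)\big|\Big)-t .
\]
This function is odd and 1-Lipschitz. It satisfies $\tau(k+\theta)=\theta$ for integers $|k|\le G$ and $|\theta|\le\frac14$. Let $\mathcal C$ be the set of its $4G+2$ breakpoints $k\pm\frac14$, and put $e_\ell=\tau(u_\ell)-\theta_\ell$.

Consider a run in which $\|u_\ell\|^2\le C_1N_\ell$ for all $\ell$. We can have $e_{\ell,j}\ne0$ only if $|u_{\ell,j}|>G$ or $|\theta_{\ell,j}|>\frac14$. The number of such $j$ is at most
\begin{equation}\label{eq:sparse}
\|u_\ell\|^2/G^2+16\|\theta_\ell\|^2\le(16+576)\,C_1N_{\ell-1}/G^2\le N_{\ell-1}/36 .
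\end{equation}

From now on we concatenate the $J$ runs. Thus $u_\ell,\theta_\ell,e_\ell$ have length $n_\ell=JN_\ell$, and $R_\ell$ is block diagonal. Let $\Psi:\R^S\to\R^{n_L}$ add the $M$ signs of each coordinate and divide by $\gamma M$. Then $\|\Psi\|\le1$. Put
\[
\rho=\gamma n_L,\qquad\alpha_\ell=\E\sum_j\sum_{c\in\mathcal C}|u_{\ell,j}-c|,\qquad\beta_\ell=\E\|e_\ell\|_1 .
\]
Since $w$ is even, changing $\sigma$ negates all the $u_\ell$ and $\theta_\ell$ in law. Since $\tau$ is odd and $\mathcal C=-\mathcal C$, the numbers $\alpha_\ell$ and $\beta_\ell$ do not depend on $\sigma$.

Call $z$ \emph{valid for $\sigma$} if it arises from an outcome of the encoding of $\sigma$ in which every run has $\|u_\ell\|^2\le C_1N_\ell$ for all $\ell$, and
\begin{equation}\label{eq:valid}
\|\Psi z-u_L\|_1\le\rho,\qquad\Big|\sum_{j,c}|u_{\ell,j}-c|-\alpha_\ell\Big|\le\rho,\qquad\big|\,\|e_\ell\|_1-\beta_\ell\big|\le\rho\qquad(1\le\ell\le L).
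\end{equation}

\begin{lem}\label{lem:valid}
The encoding of $\sigma$ is valid for $\sigma$ with probability $1-o(1)$.
\end{lem}

\begin{proof}
The norm conditions fail with probability $O(JL/N)$. For each $j$,
\[
\E|(\Psi z)_j-u_{L,j}|\le\frac{\gamma^2}6\,\E|u_{L,j}|^3+\frac1{\gamma\sqrt M}=O(\gamma^2),
\]
so the first condition in \eqref{eq:valid} fails with probability $O(\gamma)$. Each of the other $2L$ conditions concerns a sum of $J$ independent terms, each with second moment $O(N_L^2)$. By Chebyshev's inequality it fails with probability $O(JN_L^2/\rho^2)=O(\gamma^2)$.
\end{proof}

We now define a system of inequalities from $z$. Equalities are written as pairs of inequalities. There is a block of variables $z'\in\R^S$ subject to
\begin{equation}\label{eq:input}
z'=z ,
\end{equation}
and there are blocks $v_\ell\in\R^{n_\ell}$ for $0\le\ell\le L$, which are meant to equal $u_\ell$. For $1\le\ell\le L$, auxiliary blocks $q,s_\ell,f_\ell$ are subject to
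\begin{align}
q&\ge\pm(v_L-\Psi z'),&\textstyle\sum_jq_j&\le2\rho,\label{eq:q}\\
s_{\ell,j,c}&\ge\pm(v_{\ell,j}-c)\quad(c\in\mathcal C),&\textstyle\sum_{j,c}s_{\ell,j,c}&\le\alpha_\ell+2\rho,\label{eq:s}\\
f_\ell&\ge\pm(\tilde\tau_\ell-R_\ell v_{\ell-1}/G),&\textstyle\sum_jf_{\ell,j}&\le\beta_\ell+2\rho.\label{eq:f}
\end{align}
Here $\tilde\tau_\ell$ abbreviates the linear expression
\[
\tilde\tau_{\ell,j}=\sum_{k=-G}^G(s_{\ell,j,k-1/4}-s_{\ell,j,k+1/4})-v_{\ell,j}.
\]

Next we bound the Euclidean norm of these variables, using the tower construction of Ben-Tal and Nemirovski \cite{BN}. Place the entries of $(v,q,s,f)$, padded with zeros, at the leaves of a complete binary tree. Give each internal node a variable $t$. If its children are $t'$ and $t''$, require
\begin{equation}\label{eq:tree}
t\ge t'\cos(2\pi k/\log N)+t''\sin(2\pi k/\log N)\qquad(1\le k\le\log N).
\end{equation}
The largest right-hand side lies between $\cos(\pi/\log N)\|(t',t'')\|$ and $\|(t',t'')\|$. The depth is $O(\log N)$. So \eqref{eq:tree} forces every level of the tree to have norm at most $2t_{\rm root}$, and the least possible value of $t_{\rm root}$ is at most the norm of the leaves.

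For valid $z$, the \emph{reference point} $\bar x$ has $v_\ell=u_\ell$, with $q$, $s$, $f$ and the tree variables set in turn to their least allowed values. Its leaves have norm at most $C_2\sqrt{n_L}/\gamma$ for a constant $C_2$. We require
\begin{equation}\label{eq:root}
t_{\rm root}\le2C_2\sqrt{n_L}/\gamma .
\end{equation}
We call \eqref{eq:root} and the sum constraints in \eqref{eq:q}--\eqref{eq:f} the \emph{budgets}, and scale their rows to unit norm. By \eqref{eq:valid}, $\bar x$ satisfies every budget with slack at least $\sqrt N/\polylog N$.

Choose $V=\sqrt N\polylog N$, independent of $z$, so large that the variables introduced so far have total norm at most $V/100$ whenever they satisfy the constraints. In particular $\sqrt S\le V/100$. Finally, add two output variables, with $o_+$ as the first coordinate of the system:
\begin{equation}\label{eq:out}
o_\pm=V\Big(1\pm\frac1{n_0}\sum_jv_{0,j}\Big).
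\end{equation}
Extend $\bar x$ by these equalities.

\begin{prop}\label{prop:decode}
If $z$ is valid for $\sigma$, the system is feasible, and every feasible point satisfies $|o_\sigma-2V|\le V/100$ and $|o_{-\sigma}|\le V/100$.
\end{prop}

\begin{proof}
The reference point is feasible. Take any feasible point and put $\delta_\ell=\|v_\ell-u_\ell\|_1$. By \eqref{eq:valid} and \eqref{eq:q}, $\delta_L\le3\rho$.

Fix $\ell\ge1$. The numbers $s_{\ell,j,c}-|v_{\ell,j}-c|$ are nonnegative. By \eqref{eq:valid} and \eqref{eq:s}, their sum is at most $3\rho+(4G+2)\delta_\ell$. This sum bounds $\|\tilde\tau_\ell-\tau(v_\ell)\|_1$, and $\tau$ is 1-Lipschitz, so
\[
\|\tilde\tau_\ell-\tau(u_\ell)\|_1\le3\rho+(4G+3)\delta_\ell .
\]
Together with \eqref{eq:valid} and \eqref{eq:f}, this gives
\[
\|e_\ell+R_\ell(u_{\ell-1}-v_{\ell-1})/G\|_1=\|\tau(u_\ell)-R_\ell v_{\ell-1}/G\|_1\le\|e_\ell\|_1+6\rho+(4G+3)\delta_\ell .
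\]
By \eqref{eq:sparse} we can apply Lemma \ref{lem:matrix}(iii) in each run. So the left side is at least $\|e_\ell\|_1+2\delta_{\ell-1}/G$. The term $\|e_\ell\|_1$ cancels, leaving $\delta_{\ell-1}\le3G^2(\rho+\delta_\ell)$. By induction,
\[
\delta_0\le3(6G^2)^L\rho=3(96G^2)^L\gamma n_0\le n_0/100 .
\]
Since $u_0=\sigma\one$, the claim follows from \eqref{eq:out}.
\end{proof}

The system depends only on $z$, so no string is valid for both signs. Let $F$ be the partial Boolean function that sends a valid string to its sign. By Proposition \ref{prop:hide} and Lemma \ref{lem:query}(a), an algorithm with at most $D/(4M)$ queries accepts the two encodings with equal probability. By Lemma \ref{lem:valid} it cannot compute $F$. Hence
\begin{equation}\label{eq:QF}
\mathrm Q(F)>D/(4M)\ge N/\polylog N .
\end{equation}

\subsection{Moving the input into the matrix}

Note that $S$ is a power of four. Let $\Delta$ be even with $2\le\Delta\le\sqrt S$, and let $Z\in\{\pm1\}^{S\times S}$ satisfy $Z\one=\Delta z$. The \emph{matrix version} of the system has one more block $r\in\R^S$, and replaces \eqref{eq:input} by
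\begin{equation}\label{eq:matrixinput}
r=(\sqrt S/\Delta)\one,\qquad z'=Zr/\sqrt S .
\end{equation}
These equalities force $z'=z$, so Proposition \ref{prop:decode} still holds. Let $x_\sigma$ be the vector with value $2V$ in coordinate $o_\sigma$ and zeros elsewhere. Since $\|r\|=S/\Delta$, every feasible point satisfies
\begin{equation}\label{eq:close}
\|x-x_\sigma\|\le0.03V+S/\Delta .
\end{equation}
In the original version the last term is absent. The following estimate is proved in Appendix \ref{app:hoffman}.

\begin{prop}\label{prop:hoffman}
Let $z$ be valid, and in the matrix version let $\|Z\|^2\le S\log S$. Then the system has at most $N\polylog N$ rows and columns, and $\|A\|$ and $H$ are at most $\polylog N$, uniformly in $\Delta$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The families consist of the systems in Proposition \ref{prop:hoffman}. Since $\|A\|_F\le\sqrt n\|A\|$, we can choose $N\ge K^2/\polylog K$ so that $m,n\le K^2$ and $\kappa_F\le K$. The magnitudes of all entries of $A$ and $b$ are fixed, and each unknown sign is a single input bit or its negative. So each query in the access model can be simulated with $O(1)$ queries to $z$ or $Z$.

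For (c), use the original version, in which only $b$ depends on $z$. By \eqref{eq:close}, every feasible point is within $0.04V$ of $x_\sigma$. Every $1/10$-solution $x$ is therefore within $V/4=\|x_\sigma\|/8$ of $x_\sigma$, and $\mathcal D_x$ gives $o_\sigma$ probability at least $63/64$. Hence a $1/10$-sampler computes $F$ with probability at least $0.88$, and \eqref{eq:QF} applies.

For (a) and (b), let $F'$ be the function in Lemma \ref{lem:query}(c). The inputs of $F\circ F'$ are the matrices $Z$ with $Z\one=\Delta z$ for a valid $z$. By \eqref{eq:QF} and Lemma \ref{lem:query}(b,c),
\begin{equation}\label{eq:composed}
\mathrm Q(F\circ F')\ge\frac{NS}{\Delta\polylog N}.
\end{equation}

Given any such $Z$, permute each row independently at random. This does not change $z$. The rows $Z_i$ are now independent, and $\E Z_i^{\mathsf T}Z_i$ has eigenvalues $\Delta^2/S$ and $(S^2-\Delta^2)/(S^2-S)$, both at most 2. We use the matrix Chernoff bound \cite{Tropp}: for independent positive semidefinite $S\times S$ matrices $X_i$ with $\|X_i\|\le1$ and $\|\sum_i\E X_i\|\le\mu\le t$, one has $\Pr[\|\sum_iX_i\|\ge t]\le S(e\mu/t)^t$. With $X_i=Z_i^{\mathsf T}Z_i/S$, $\mu=2$ and $t=\log S$, the system belongs to our family with probability $1-o(1)$. We run the given algorithm on it, stopping at its query bound. It remains to check that the output reveals $\sigma$.

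For (b), take $\Delta=\sqrt S$. Then $S/\Delta\le V/100$, and the argument for (c) shows that a sample reveals $\sigma$. Now \eqref{eq:composed} gives $N^{3/2}/\polylog N$ queries.

For (a), let $\Delta$ be the least even integer with $\Delta\ge\epsilon\sqrt S$. By \eqref{eq:close},
\[
\epsilon\|x_*\|\le0.203V+\epsilon S/\Delta\le0.203V+\sqrt S\le0.22V .
\]
So the first entry of an $\epsilon$-solution exceeds $V$ exactly when $\sigma=1$. Since $\Delta\le\epsilon\sqrt S+2$, \eqref{eq:composed} gives $\min\{N^{3/2}/\epsilon,N^2\}/\polylog N$ queries.
\end{proof}

\section{Discussion}

\subsection{High precision}

For bounded feasible sets, the term $K^4$ in Theorem \ref{thm:lower}(a) cannot be removed. Suppose $\{x:Ax\ge b\}$ is bounded. Then $A$ has full column rank. Letting $x$ tend to infinity along a least singular vector in \eqref{eq:hoffman} shows that $H\ge\|A^+\|$, and so $n\le K^2$. The exact Kaczmarz iteration then costs $O(K^4\log(1/\epsilon))$ classical queries. On this class, the quantum complexity of finding one entry is therefore $\min\{K^3/\epsilon,K^4\}$, up to powers of $\log(K/\epsilon)$, for all $\epsilon\le1/10$. At $\epsilon=1/K$ no polynomial speedup remains.

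\subsection{Optimization and tomography}

An optimal point is in particular feasible. So Theorem \ref{thm:lower} also applies to approximating a minimizer of any objective over $Ax\ge b$, and hence to linear and convex quadratic programming.

Quantum interior point methods such as \cite{KP} use tomography between iterations, and one might hope to avoid its cost by keeping the iterates coherent. Part (c) limits this hope. Its matrix has $\|A\|\|A^+\|\le\kappa=\polylog K$, so a consistent system of equations with that matrix can be solved as a state from $\polylog K$ preparations of $\ket b$. The inequalities need $n/\polylog n$ preparations. Up to logarithmic factors, that many already suffice for tomography of $\ket b$ at constant accuracy \cite{ACGN}.

\section{Outlook}

For sampling at small constant accuracy, the quantum and classical costs are $\kappa_F$ and $\kappa_F^4$ for equations, and $\kappa_F^3$ and $\kappa_F^4$ for inequalities. Several questions lie outside these results. Our hard matrices are dense, and we have not treated row sparse systems. Our Hoffman constant belongs to the pair $(A,b)$. The algorithms remain valid for the larger constant $\sup_bH(A,b)$, but we have not proved the lower bound in terms of it. Finally, we have counted queries. Lemma \ref{lem:batch} reads a work register at an address in superposition, and it would be useful to have an implementation with a comparable number of elementary gates.

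\appendix

\section{Estimates for the random matrices}\label{app:random}

We prove Lemma \ref{lem:matrix}, using standard tools that can be found in \cite{Vershynin}. Let $R$ have independent $\mathcal N(0,1/k)$ entries. A standard Gaussian $p\times q$ matrix has norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$. This gives (i) with probability $1-o(1)$. It also gives (ii): take $t$ to be a large multiple of $\sqrt{r\log k}$, and sum over $r$ and over the at most $(17k)^{2r}$ submatrices.

For (iii) we use a form of Kashin's theorem \cite{Kashin}. For a unit vector $h$, $\E\|Rh\|_1=16\sqrt{2k/\pi}>12.7\sqrt k$. Let $\varepsilon$ be a vector of independent random signs. Symmetrization and contraction give
\[
\E\sup_{\|h\|=1}\big(\E\|Rh\|_1-\|Rh\|_1\big)\le2\,\E\|R^{\mathsf T}\varepsilon\|\le8\sqrt k .
\]
The supremum is a 4-Lipschitz function of the standard Gaussian matrix $\sqrt kR$. By Gaussian concentration, with probability $1-o(1)$ we have $\|Rh\|_1\ge4\sqrt k\|h\|$ for all $h$.

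Let $e$ be supported on a set $U$ with $|U|\le k/36$. By (i), $\|(Rh)_U\|_1\le\sqrt k\|h\|$. Therefore
\[
\|e+Rh\|_1\ge\|e\|_1+\|Rh\|_1-2\|(Rh)_U\|_1\ge\|e\|_1+2\sqrt k\|h\|\ge\|e\|_1+2\|h\|_1 .
\]

\section{Estimation of the Hoffman constant}\label{app:hoffman}

We prove Proposition \ref{prop:hoffman}. The bounds on $m$ and $n$ follow from the construction. The matrix $A$ consists of $\polylog N$ blocks, each of norm at most $\polylog N$. Indeed, $\|R_\ell\|\le6$, $\|\Psi\|\le1$ and $\|Z\|/\sqrt S\le\sqrt{\log S}$. The budget rows have unit norm, and the output rows have norm at most $1+V/\sqrt{n_0}$. All remaining blocks have bounded entries and $O(\log N)$ nonzero entries in each row and column. Hence $\|A\|\le\polylog N$.

The set $\{x:Ax\ge b\}$ is bounded. So $A$ has full column rank, and this set equals $P$. The block $r$ is constant on $P$, so the diameter of $P$ is at most $V$.

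Take any $x$ and put $\nu=\|(b-Ax)_+\|$. We first repair all constraints other than the budgets. Keep $v$ fixed. Process the blocks $r$ (if present), $z'$, $q$, $s$, $f$, $o$ in this order, where $s$ and $f$ each include all $\ell$. Then process the levels of the tree from the bottom up.

The constraints on each block $X$ have the form $X=\Phi$ or $X\ge\Phi$. Here $\Phi$ is an entrywise maximum of affine functions of $v$ and of earlier blocks. At the point $x$, the defect $\|X-\Phi\|$ or $\|(\Phi-X)_+\|$ is at most $\nu$. Let $\Phi'$ be the value of $\Phi$ after the earlier blocks have been repaired, and replace $X$ by $\Phi'$ or by $\max\{X,\Phi'\}$ respectively. This moves $X$ by at most $\nu+\|\Phi'-\Phi\|$.

For the at most six blocks outside the tree, $\Phi$ has Lipschitz constant $\polylog N$. For each of the $O(\log N)$ tree levels, $\Phi$ is a 1-Lipschitz function of the level below. We thus reach a point $x'$ that satisfies every constraint except possibly the budgets, with
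\[
\|x'-x\|\le\nu\polylog N .
\]

We repair the budgets by Robinson's convexity argument \cite{Robinson}. Their rows have unit norm, so $x'$ violates each by at most $\nu'=\nu+\|x'-x\|$. The reference point $\bar x\in P$ satisfies each with slack at least $\lambda=\sqrt N/\polylog N$. Hence
\[
x''=\frac{\lambda x'+\nu'\bar x}{\lambda+\nu'}\in P,\qquad
\|x'-x''\|=\frac{\nu'}\lambda\,\|x''-\bar x\|\le\frac{\nu'V}\lambda\le\nu\polylog N .
\]
So $\dist(x,P)\le\nu\polylog N$, which proves $H\le\polylog N$.

\begin{thebibliography}{99}\small
\bibitem{ACGN} J. van Apeldoorn, A. Cornelissen, A. Gily\'en, G. Nannicini. Quantum tomography using state-preparation unitaries. SODA 2023.
\bibitem{AGGW} J. van Apeldoorn, A. Gily\'en, S. Gribling, R. de Wolf. Quantum SDP-solvers: better upper and lower bounds. \emph{Quantum} 4:230, 2020.
\bibitem{AG} S. Apers, S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.
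\bibitem{BT} A. Bakshi, E. Tang. An improved classical singular value transformation for quantum machine learning. SODA 2024.
\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48, 2001.
\bibitem{BN} A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.} 26, 2001.
\bibitem{BIVW} A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO 2016.
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
\bibitem{BunThaler} M. Bun, J. Thaler. A nearly optimal lower bound on the approximate degree of AC$^0$. FOCS 2017.
\bibitem{CT} E. Cand\`es, T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem{CHKO} S. Chakrabarti, D. Herman, J. L. Kim, G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.
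\bibitem{CGJ} S. Chakraborty, A. Gily\'en, S. Jeffery. The power of block-encoded matrix powers. ICALP 2019.
\bibitem{Chen} T. Chen, J. L. Kim, A. Ray, S. Chakrabarti, D. Herman, N. Kumar. A simple analysis of a quantum-inspired algorithm for solving low-rank linear systems. arXiv:2508.13108.
\bibitem{Childs} A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
\bibitem{CHJ} A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC 2022.
\bibitem{FS} M. Fischer, L. Stockmeyer. Fast on-line integer multiplication. \emph{J. Comput. Syst. Sci.} 9, 1974.
\bibitem{GAW} A. Gily\'en, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. SODA 2019.
\bibitem{GST} A. Gily\'en, Z. Song, E. Tang. An improved quantum-inspired algorithm for linear regression. arXiv:2009.07268.
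\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019. Numbering as in arXiv:1806.01838.
\bibitem{HHL} A. Harrow, A. Hassidim, S. Lloyd. Quantum algorithm for linear systems of equations. \emph{Phys. Rev. Lett.} 103:150502, 2009.
\bibitem{Hoffman} A. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{HLS} P. H{\o}yer, T. Lee, R. \v{S}palek. Negative weights make adversaries stronger. STOC 2007.
\bibitem{Jordan} S. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.} 95:050501, 2005.
\bibitem{Kashin} B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR} 41, 1977.
\bibitem{KP} I. Kerenidis, A. Prakash. A quantum interior point method for LPs and SDPs. \emph{ACM Trans. Quantum Comput.} 1, 2020.
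\bibitem{Kimmel} S. Kimmel. Quantum adversary (upper) bound. \emph{Chicago J. Theor. Comput. Sci.}, 2013.
\bibitem{LMRSS} T. Lee, R. Mittal, B. Reichardt, R. \v{S}palek, M. Szegedy. Quantum query complexity of state conversion. FOCS 2011.
\bibitem{LL} D. Leventhal, A. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.} 35, 2010.
\bibitem{LCW} T. Li, S. Chakrabarti, X. Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. ICML 2019.
\bibitem{MR} D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.} 37, 2007.
\bibitem{NW} A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. STOC 1999.
\bibitem{NDP} N. A. Nghiem, T. K. Do, T. V. Phan. Quantum Kaczmarz algorithm for solving linear algebraic equations. arXiv:2601.01342.
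\bibitem{Robinson} S. Robinson. An application of error bounds for convex programming in a linear space. \emph{SIAM J. Control} 13, 1975.
\bibitem{SM} C. Shao, A. Montanaro. Faster quantum-inspired algorithms for solving linear systems. arXiv:2103.10309, revised version.
\bibitem{SX} C. Shao, H. Xiang. Row and column iteration methods to solve linear systems on a quantum computer. \emph{Phys. Rev. A} 101:022322, 2020.
\bibitem{SV} T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
\bibitem{Tang} E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

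\end{document}
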